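# Randomization and the Price of Non-Uniform Costs in Online Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Facility Location on finite metric spaces when an oblivious adversary chooses at most $n$ demands and $n$ is known in advance. We prove that the best competitive ratio of a randomized algorithm is $\frac{\ln n}{\ln\ln n}+\mathrm{O}(\sqrt{\ln n})$ if all points have the same facility cost, and $\frac{\ln n}{\ln\ln n-\ln 2}+\mathrm{O}(\sqrt{\ln n})$ if the costs are arbitrary. Hence non-uniform costs make the problem strictly harder for large $n$. For large $n$, both ratios are also smaller than the ratio of every deterministic algorithm. The upper bounds come from adding a randomly shifted schedule of openings to the primal-dual algorithm of Fotakis.

## 1 Introduction

In Online Facility Location, demands appear one by one in a metric space, and each must be connected immediately to an open facility. The algorithm pays for the facilities it opens and for the connections. The opening costs are *uniform* if they are the same at every point, and *non-uniform* otherwise.

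The primal-dual algorithm of Fotakis [3] treats the two cases alike. It opens a facility whenever a dual constraint is violated, and its guarantee does not improve if the costs are uniform. The known order of the optimal ratio does not distinguish the two cases either. We ask whether non-uniform costs have any price at all, and how much can be gained by opening facilities before a dual constraint calls for them.

**Related Work.** Meyerson [8] introduced the problem and gave an $\mathrm{O}(\log n)$-competitive randomized algorithm. Fotakis [4] proved that the optimal ratio is $\Theta(\frac{\log n}{\log\log n})$. His lower bound holds for randomized algorithms and uniform costs, and his upper bound is deterministic and allows non-uniform costs. Simpler deterministic algorithms with logarithmic ratios were given by Anagnostopoulos et al. [1], for Euclidean spaces of fixed dimension, and by Fotakis [3], for all metric spaces and costs. The latter algorithm is called SNFL and has ratio at most $4\log_2(n+1)+2$. Nagarajan and Williamson [9] analyzed it by dual fitting.

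Finer results are known if the demands arrive in random order. For uniform costs, Kaplan, Naori and Raz [7] obtained a ratio of 3 by scaling Meyerson's opening probabilities, and Huang and Jiang [5] obtained a ratio below 2.42 when $n$ is known. For non-uniform costs, Peng and Tang [11] proved a lower bound of $3-\mathrm{o}(1)$. So the two cost models differ in random order. We know of no published separation in adversarial order, either between the cost models or between randomized and deterministic algorithms.

**Contribution.** Let $R_1(n)$ and $R_2(n)$ be the optimal randomized ratios for uniform and for arbitrary costs, against an oblivious adversary and with $n$ known. We prove that

$$R_1(n)=\frac{\ln n}{\ln\ln n}+\mathrm{O}(\sqrt{\ln n}),\qquad R_2(n)=\frac{\ln n}{\ln\ln n-\ln 2}+\mathrm{O}(\sqrt{\ln n}).$$

The error is smaller than $\ln n/(\ln\ln n)^j$ for every fixed $j$ and large $n$, so these formulas determine the entire expansion in powers of $1/\ln\ln n$. In particular, the price of non-uniform costs is

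$$R_2(n)-R_1(n)=(\ln 2+\mathrm{o}(1))\frac{\ln n}{(\ln\ln n)^2}.$$

In contrast, every deterministic algorithm has ratio at least $\ln n/(\ln\ln n-\ln\ln\ln n+\mathrm{o}(1))$, even for uniform costs. Thus randomization helps, and for large $n$ it gains more than non-uniform costs take away. These separations are asymptotic, and we make no claim about instances of practical size.

The formulas follow from a trade-off between facility and assignment costs. For a large parameter $m$, our algorithm pays about $\frac{\ln n}{\ln m}$ times the optimal facility cost. It also pays about $\frac{m}{\ln m}$ times the optimal assignment cost if the costs are uniform, and twice that in general. We prove a corresponding lower bound for each $m$.

The main new ingredient is a deterministic *rank* for each demand, which stands in for the demand's position within its unknown optimal cluster. We open facilities at ranks that form a randomly shifted geometric sequence. Such sequences are a classical device (e.g., [6, 2]). The potentials and credits are those of [3]. The lower bounds use the tree instances of [8, 4], with a different demand schedule in the randomized case.

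**Problem Definition and Notation.** The algorithm is given a finite metric space $(M,d)$ and costs $f_z\in[0,\infty]$, $z\in M$, not all infinite. When a demand arrives, the algorithm may open facilities, and it then assigns the demand to the nearest open one. These decisions are permanent. We set $\kappa=1$ when all points of $M$ are required to have the same cost, and $\kappa=2$ when the costs are arbitrary.

For a nonempty set $F^*\subseteq M$, let $\mathrm{Fac}^*=\sum_{c\in F^*}f_c$ and $\mathrm{Asg}^*=\sum_u d(F^*,u)$, where $u$ ranges over the demands. An algorithm is *$(\alpha,\beta)$-competitive on $n$ demands* if its expected cost is at most $\alpha\,\mathrm{Fac}^*+\beta\,\mathrm{Asg}^*$ for every instance with a fixed sequence of at most $n$ demands and every $F^*$. Then $R_\kappa(n)$ is the infimum of all $r$ for which some algorithm is $(r,r)$-competitive on $n$ demands.

We write $[x]^+=\max\{x,0\}$, $H_n=\sum_{t=1}^n 1/t$, and $d(\emptyset,u)=\infty$. All constants hidden in $\mathrm{O}(\cdot)$ are absolute.

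**Organization.** Section 2 presents the algorithm and states its guarantee. Section 3 proves its basic properties. We bound the assignment cost in Section 4 and add the facility cost in Section 5. Section 6 proves the lower bounds and derives the optimal ratios. Section 7 lists some open questions.

## 2 The Ranked Primal-Dual Algorithm

The algorithm *Ranked Primal-Dual* (RPD, Fig. 1) has a real parameter $m\ge 1024$. We let

$$\lambda=\ln m,\qquad \varepsilon=\lambda/\sqrt m,\qquad \Gamma=m^4 .$$

Note that $2/\sqrt m\le\varepsilon\le 1$ and $\lambda/\varepsilon=\varepsilon m/\lambda=\sqrt m$. For a point $u$ and an integer $t\ge1$, define

$$g_t(u)=\min_{z\in M}\Big\{\frac{f_z}{mt}+d(z,u)\Big\},$$

and let $z_t(u)$ be a fixed minimizer. The *rank* $r(u)$ of a new demand $u$ is the least $t\ge 1$ such that no earlier demand of rank $t$ lies within distance $\Gamma g_t(u)$ of $u$. We abbreviate $g(u)=g_{r(u)}(u)$ and $z(u)=z_{r(u)}(u)$.

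```
draw θ uniformly from [0,1);  S ← { ⌈m^(j+θ)⌉ : j = 1,2,... };
F ← ∅;  L ← ∅;
for each new demand u:
    compute the rank r(u);
    if r(u) ∈ S then F ← F ∪ {z(u)};              (scheduled opening)
    for all z ∈ M do  p(z) ← Σ_{v∈L} [d(F,v) − d(z,v)]⁺;
    w ← argmin_z { f_z/ε − p(z) + d(z,u) };
    y_u ← min{ d(F,u), f_w/ε − p(w) + d(w,u) };
    if y_u < d(F,u) then F ← F ∪ {w};             (repair)
    L ← L ∪ {u};  assign u to the nearest facility in F;
```

**Fig. 1.** The algorithm Ranked Primal-Dual (RPD).

We call the ranks in $S$ *selected*, $p(z)$ the *potential* of $z$, and $y_u$ the *credit* of $u$. The repair is one step of SNFL with the facility costs multiplied by $1/\varepsilon$.

**Intuition.** Suppose that the costs are uniform and all demands belong to one optimal cluster. Open a facility at the $s$-th demand $v$ whenever $s\in S$. This facility serves fewer than $ms$ demands before the next one opens, and each of them pays at most $v$'s optimal assignment cost in addition to its own. Since $s\in S$ with probability about $1/(s\lambda)$, the expected cost is about $\frac{\ln n}{\lambda}\mathrm{Fac}^*+\frac m\lambda\mathrm{Asg}^*$. With non-uniform costs, the facility may have to open away from $v$. Then $v$'s optimal assignment cost is paid a second time, which accounts for the factor $\kappa$.

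The algorithm does not know the clusters, so it uses ranks in place of positions. The radius $\Gamma g_t(u)$ is so large that two demands of one cluster share a rank only if the optimal solution pays heavily for them. The radius also shrinks as $t$ grows, so different clusters eventually count separately. The ranks are unreliable while two clusters are coming apart. The primal-dual step limits the loss during these periods, and adds only an $\varepsilon$ fraction to the remaining cost.

**Theorem 1.** *For every $m\ge1024$ and every $n$, RPD is $(\alpha,\beta)$-competitive on $n$ demands with*

$$\alpha=\frac{\ln n}{\ln m}+\mathrm{O}\Big(\frac{\ln n}{\sqrt m}+\sqrt m\Big),\qquad \beta=\frac{\kappa m}{\ln m}+\mathrm{O}(\sqrt m).$$

### 2.1 Preliminaries

We fix the demand sequence and a solution $F^*$ of finite cost, whose points we call *centers*. For each demand $u$, let $c_u$ be a nearest center and let $d^*_u=d(c_u,u)$. The demands with the same center form a *cluster*. The *weight* of $u$ is

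$$\xi(u)=g(u)+d^*_u ,$$

and $\Xi=\sum_u\xi(u)$ is the total weight. Ranks and weights do not depend on $\theta$. No rank exceeds $n$, because each rank below $r(u)$ is held by a demand preceding $u$.

The definition of $g_t$ implies that for all points $u,v$ and all $s\le t$,

$$g_s(v)\le g_s(u)+d(u,v)\qquad\text{and}\qquad g_s(u)\le \tfrac ts\, g_t(u). \tag{1}$$

A *scale* is a number $\sigma=2^i$ with $i\in\mathbb Z$. A demand $u$ is *at scale* $\sigma$ if $\sigma\le y_u<2\sigma$.

### 2.2 Outline of the Analysis

The credits pay for all assignments and repairs (Lemma 1), and the credit near any point at any one scale is bounded (Lemma 2). The total weight is about $\frac{\ln n}{m}\mathrm{Fac}^*+\kappa\,\mathrm{Asg}^*$ (Lemma 3).

We use these facts to bound the credit of the demands with small rank (Lemma 4), and of the demands whose credit is comparable to a distance between centers (Lemma 5). The remaining large credits are charged to the demands that cause scheduled openings (Lemma 6). Such a demand $v$ is charged about $m\,r(v)\xi(v)$, including its facility. All these bounds hold for every $\theta$, and we take expectations only at the end.

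## 3 Basic Properties

The first lemma adapts the invariant and the credit argument of [3] to the presence of additional openings.

**Lemma 1 (Main Invariant).** *Whenever the potentials are computed, $p(z)\le f_z/\varepsilon$ for all $z\in M$. Each demand $u$ has assignment cost at most $y_u$, and the repairs cost at most $\varepsilon\sum_u y_u$ in total.*

*Proof.* We use induction on the demands. The potentials are initially zero, and opening a facility cannot increase them. Assume that the invariant holds when $y_u$ is computed. If there is no repair, $u$ is assigned at distance $y_u$. Otherwise, it is assigned at distance at most $d(w,u)\le y_u$, because $p(w)\le f_w/\varepsilon$. After $u$ joins $L$, the potential of any point $z$ is therefore at most

$$p(z)+[y_u-d(z,u)]^+\le f_z/\varepsilon .$$

Here we use $y_u-d(z,u)\le f_z/\varepsilon-p(z)$, which holds by the choice of $w$, and $0\le f_z/\varepsilon-p(z)$.

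For the last claim, consider $\Phi=\sum_{v\in L}d(F,v)$. A scheduled opening does not increase $\Phi$. The rest of $u$'s step increases $\Phi$ by $y_u$ if there is no repair, and by at most $d(w,u)-p(w)=y_u-f_w/\varepsilon$ if $w$ opens. The claim follows because $\Phi$ starts at zero and is never negative. □

Since potentials are non-negative, we also have

$$y_u\le f_z/\varepsilon+d(z,u)\qquad\text{for all } z\in M. \tag{2}$$

**Lemma 2.** *For every point $z$ and scale $\sigma$, the demands at scale $\sigma$ within distance $\sigma/4$ of $z$ have total credit at most $8f_z/\varepsilon$.*

*Proof.* Suppose that there are $q\ge1$ such demands. Let $u$ be the last one, and consider the moment when $y_u$ is computed. Then $d(F,u)\ge y_u\ge\sigma$. Each of the other $q-1$ demands is within $\sigma/2$ of $u$, and hence at distance at least $\sigma/2$ from $F$. So it contributes at least $\sigma/4$ to $p(z)$, and

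$$\sigma\le y_u\le f_z/\varepsilon-(q-1)\sigma/4+\sigma/4 .$$

This gives $q\sigma\le4f_z/\varepsilon$. Each of the $q$ credits is less than $2\sigma$. □

We call a demand a *repeat* if an earlier demand of its cluster has the same rank.

**Lemma 3.** *The repeats satisfy $\sum\Gamma g(u)\le2\,\mathrm{Asg}^*$. Moreover,*

$$\Xi\le\frac{H_n}{m}\,\mathrm{Fac}^*+\Big(\kappa+\frac2\Gamma\Big)\mathrm{Asg}^* .$$

*Proof.* For a repeat $u$, let $u^-$ be the previous demand with the same cluster and rank. By the definition of rank,

$$\Gamma g(u)<d(u,u^-)\le d^*_u+d^*_{u^-}.$$

Each demand is $u^-$ for at most one $u$, which proves the first claim.

Every demand $u$ satisfies

$$g(u)\le\frac{f_{c_u}}{m\,r(u)}+(\kappa-1)d^*_u .$$

For $\kappa=2$, take $z=c_u$ in the definition of $g(u)$. For $\kappa=1$, take $z=u$. We sum this inequality over the demands that are not repeats, of which each cluster has at most one per rank. Adding the bound for the repeats and $\sum_u d^*_u$ proves the second claim. □

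## 4 Assignment Cost

By Lemma 1, it suffices to bound the total credit. A demand $u$ is *light* if $y_u\le\sqrt m\,\xi(u)$, and *heavy* otherwise. The light demands have total credit at most $\sqrt m\,\Xi$. A heavy demand $u$ at scale $\sigma$ satisfies

$$d^*_u\le\xi(u)<y_u/\sqrt m<\sigma/16. \tag{3}$$

Let $K=3\Gamma m$. We call a heavy demand $u$

- *early* if $r(u)<m^2$,
- *crowded* if some center $c$ has $y_u/K\le d(c_u,c)\le Ky_u$, and
- *regular* if it is neither early nor crowded.

**Lemma 4.** *The early demands have total credit at most $2\,\mathrm{Asg}^*+\mathrm{O}(\sqrt m)\,\mathrm{Fac}^*$.*

*Proof.* For an early demand $u$, Ineq. (2) with $z=z(u)$ gives

$$y_u\le\frac{m\,r(u)}{\varepsilon}\,g(u)\le\Gamma g(u).$$

By Lemma 3, the early repeats have total credit at most $2\,\mathrm{Asg}^*$.

The cluster of a center $c$ contains at most $m^2$ other early demands. Those with credit below $f_c/m^2$ contribute at most $f_c$. For the rest, (2) and (3) give $y_u\le f_c/\varepsilon+y_u/2$, and hence $f_c/m^2\le y_u\le2f_c/\varepsilon$. These demands occupy $\mathrm{O}(\lambda)$ scales. By (3), Lemma 2 applies with $z=c$ at each of them. Their total credit is therefore $\mathrm{O}(\lambda/\varepsilon)f_c=\mathrm{O}(\sqrt m)f_c$. □

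**Lemma 5.** *The crowded demands have total credit $\mathrm{O}(\sqrt m)\,\mathrm{Fac}^*$.*

*Proof.* For $\rho>0$, let $W(\rho)$ be the least total facility cost of a set $A\subseteq F^*$ such that every center is within distance $\rho$ of $A$. The function $W$ is non-increasing and takes values in $[0,\mathrm{Fac}^*]$.

Fix a scale $\sigma$, let $\rho=\sigma/(4K)$, and let $A$ attain $W(\rho)$. Form a graph on $A$ by joining distinct points at distance at most $3K\sigma$. Let $A'$ be its set of non-isolated vertices, and let $f(A')$ be their total cost.

Consider a crowded demand $u$ at scale $\sigma$, and let $c$ be the center in the definition. Choose $a,a'\in A$ within distance $\rho$ of $c_u$ and $c$, respectively. Then

$$0<\sigma/K-2\rho\le d(a,a')\le2K\sigma+2\rho\le3K\sigma ,$$

so $a\in A'$. By (3), $d(a,u)\le\rho+\sigma/16\le\sigma/4$. Applying Lemma 2 to each point of $A'$, we find that the crowded demands at scale $\sigma$ have total credit at most $8f(A')/\varepsilon$.

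To bound $f(A')$, we use Ore's argument for dominating sets [10]. Properly two-color a spanning forest of the graph on $A'$, and delete the more expensive color class from $A$. Every deleted point has a neighbor that remains. Thus every center is within $\rho+3K\sigma\le4K\sigma$ of the remaining set, and

$$f(A')\le2\big[W(\sigma/(4K))-W(4K\sigma)\big].$$

Let $h=\lceil\log_2(16K^2)\rceil=\mathrm{O}(\lambda)$. The bracket is at most $W(\sigma/(4K))-W(2^h\sigma/(4K))$. Its sum over all scales therefore telescopes to at most $h\,\mathrm{Fac}^*$. The total credit is at most $16h\,\mathrm{Fac}^*/\varepsilon=\mathrm{O}(\sqrt m)\,\mathrm{Fac}^*$. □

Let $V$ be the set of demands whose rank is selected. For $v\in V$, let

$$\ell(v)=d^*_v+d(z(v),v).$$

**Lemma 6.** *The regular demands have total credit at most $(1+65\varepsilon)\sum_{v\in V}m\,r(v)\ell(v)+2\,\Xi$.*

*Proof.* Let $u$ be regular. Since $r(u)\ge m^2$, there is a largest selected rank $s\le r(u)$. By the definition of $S$, we have $r(u)<ms$. Hence, by (1),

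$$g_s(u)\le m\,g(u). \tag{4}$$

We choose a *sponsor* $v\in V$ of rank $s$ with $d(u,v)\le\Gamma g_s(u)$. If $r(u)=s$, we take $v=u$. Otherwise, an earlier demand with these properties exists by the minimality of $r(u)$. In either case, $z(v)$ is open when $y_u$ is computed.

We first show that $u$ is close to its sponsor's center. By (1), $d(z(v),v)\le g_s(v)\le(\Gamma+1)g_s(u)$. Together with (4), this gives

$$y_u\le d(u,v)+d(z(v),v)\le3\Gamma g_s(u)\le Kg(u). \tag{5}$$

Furthermore,

$$d(c_u,c_v)\le2d(c_u,v)\le2\big(d^*_u+\Gamma m\,g(u)\big)\le K\xi(u)\le Ky_u .$$

The first inequality holds because $c_v$ is a center nearest to $v$. The second uses (4), and the last holds because $u$ is heavy. Since $u$ is not crowded, we must have $d(c_u,c_v)<y_u/K$. By (5), this is at most $g(u)$. Consequently,

$$d(u,c_v)\le\xi(u). \tag{6}$$

It follows that $y_u\le d(u,c_v)+\ell(v)\le y_u/\sqrt m+\ell(v)$, and hence

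$$y_u\le(1+\varepsilon)\ell(v). \tag{7}$$

Now fix $v\in V$ of rank $s$, and consider the regular demands that it sponsors. Call such a demand *far* if $y_u>m\,g_s(u)$, and *near* otherwise.

*Far demands.* Suppose that there is a far demand $u_0$ at scale $\sigma$, and let $z=z_s(u_0)$. Then

$$f_z\le ms\,g_s(u_0)<2s\sigma\qquad\text{and}\qquad d(z,u_0)\le g_s(u_0)<2\sigma/m .$$

By (6) and (3), every far demand at scale $\sigma$ is within $\sigma/8$ of $u_0$, and thus within $\sigma/4$ of $z$. By Lemma 2, these demands have total credit at most $16s\sigma/\varepsilon$. By (7), only scales $\sigma\le2\ell(v)$ occur. The far demands therefore contribute at most

$$64s\,\ell(v)/\varepsilon\le64\varepsilon\,ms\,\ell(v),$$

where we use $\varepsilon^2m\ge1$.

*Near demands.* Fewer than $ms$ ranks occur among the near demands. By (7), the first near demands of these ranks contribute at most $(1+\varepsilon)ms\,\ell(v)$ in total. For any other near demand $u$, let $u^-$ be the previous near demand with the same sponsor and rank. Then

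$$y_u\le m^2g(u)\le\Gamma g(u)<d(u,u^-)\le\xi(u)+\xi(u^-).$$

The first inequality uses (4), the third uses the definition of rank, and the last uses (6) for both $u$ and $u^-$. Every regular demand has only one sponsor. So these terms add up to at most $2\,\Xi$ over all sponsors. □

Combining the bound for the light demands with Lemmas 4, 5 and 6, and using $\mathrm{Asg}^*\le\Xi$, we obtain

$$\sum_uy_u\le(1+65\varepsilon)\sum_{v\in V}m\,r(v)\ell(v)+\mathrm{O}(\sqrt m)\,(\Xi+\mathrm{Fac}^*). \tag{8}$$

## 5 Facility Cost

The scheduled openings cost at most $\sum_{v\in V}f_{z(v)}$. By Lemma 1, the repairs and assignments together cost at most $(1+\varepsilon)\sum_uy_u$. The definition of $z(v)$ gives

$$f_{z(v)}+m\,r(v)\ell(v)=m\,r(v)\big(g(v)+d^*_v\big)=m\,r(v)\xi(v).$$

Hence, by (8), the total cost of RPD is at most

$$(1+\mathrm{O}(\varepsilon))\sum_{v\in V}m\,r(v)\xi(v)+\mathrm{O}(\sqrt m)\,(\Xi+\mathrm{Fac}^*). \tag{9}$$

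The only random quantity in (9) is the set $V$.

**Lemma 7.** $\mathrm{E}\big[\sum_{v\in V}m\,r(v)\xi(v)\big]\le\frac{m+2}{\lambda}\,\Xi$.

*Proof.* A rank $t<m$ is never selected. A rank $t\ge m$ is selected only if $j+\theta$ lies in the interval $(\ln(t-1)/\lambda,\ \ln t/\lambda]$ for some integer $j$. The probability of this event is at most the length of the interval, which is at most

$$\frac1{(t-1)\lambda}\le\frac{1+2/m}{t\lambda}.$$

The lemma follows because ranks and weights do not depend on $\theta$. □

Since $\varepsilon m/\lambda=\sqrt m$, Ineq. (9) and Lemma 7 bound the expected cost by

$$\Big(\frac m\lambda+\mathrm{O}(\sqrt m)\Big)\Xi+\mathrm{O}(\sqrt m)\,\mathrm{Fac}^* .$$

Substituting the bound of Lemma 3 and $H_n\le\ln n+1$ completes the proof of Theorem 1.

## 6 Lower Bounds

Both lower bounds use rooted trees. Each node has a *height*, which decreases away from the root, and the length of an edge is the difference between the heights of its ends.

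**Theorem 2.** *Let $m\ge8$, $n\ge2$ and $\kappa\in\{1,2\}$. If a randomized algorithm is $(\alpha,\beta)$-competitive on $n$ demands and $\beta\le\frac{\kappa(m-1)}{\ln m}-1$, then $\alpha\ge\frac{\ln n}{\ln m}-2$. For $\kappa=2$, this holds even if all costs are in $\{1,\infty\}$.*

*Proof.* Let $\lambda=\ln m$ and $a=1/(m\lambda-m+1)$. Note that $am\le1$. From $\ln\mu\le\lambda+\mu/m-1$, we obtain

$$1+a(\mu-1)\ge am\ln\mu\qquad\text{for all }\mu>0. \tag{10}$$

Take a tree with levels $1,\dots,n+1$ in which every internal node has $n^2$ children. The nodes at level $t\le n$ have height $x_t=a/(\kappa t)$, and the leaves have height 0. For $\kappa=1$, every node has facility cost 1. For $\kappa=2$, the leaves have cost 1 and all other nodes have infinite cost.

Choose a root-to-leaf path $v_1,\dots,v_{n+1}$ uniformly at random, and present the demands $v_1,\dots,v_n$. The solution $F^*=\{v_{n+1}\}$ has $\mathrm{Fac}^*=1$ and $\mathrm{Asg}^*=aH_n/\kappa$.

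A facility opened at step $s$ is *lucky* if it lies in the subtree of $v_{s+1}$. Given the past, this happens with probability at most $1/n^2$. So with probability at least $1-1/n$, none of the first $n$ facilities is lucky. We claim that in this event the algorithm pays at least

$$Q=am\ln(n+1)-aH_n/\kappa .$$

Since $Q\le n$, we may assume that at most $n$ facilities open, so none is lucky. Let $w$ be opened at step $s$, and let $t\ge s$. The lowest common ancestor of $w$ and $v_t$ has height at least $x_s$. Hence $d(w,v_t)\ge x_s-x_t$, and $d(w,v_t)\ge2x_s-x_t$ if $w$ is a leaf. In both cost models, therefore,

$$d(w,v_t)\ge\kappa x_s-x_t=a/s-x_t .$$

Let $1=s_1<\dots<s_q$ be the steps at which facilities open, and let $s_{q+1}=n+1$. A demand $v_t$ with $s_j\le t<s_{j+1}$ pays at least $a/s_j-x_t$. The total cost is thus at least

$$\sum_{j=1}^q\Big[1+a\Big(\frac{s_{j+1}}{s_j}-1\Big)\Big]-\frac{aH_n}\kappa\ \ge\ am\sum_{j=1}^q\ln\frac{s_{j+1}}{s_j}-\frac{aH_n}\kappa\ =\ Q ,$$

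where the inequality is (10). This proves the claim.

The expected cost is therefore at least $Q-1$. It is also at most $\alpha+\beta aH_n/\kappa$. Consequently,

$$\alpha\ \ge\ am\ln(n+1)-\frac{a(m-1)}{\lambda}\big(\ln(n+1)+1\big)-1\ \ge\ \frac{\ln n}{\lambda}-2 .$$

The first inequality uses the assumption on $\beta$ and $H_n\le\ln(n+1)+1$. The second uses $a(m\lambda-m+1)=1$ and $am\le1$. □

Against a deterministic algorithm, the adversary can wait for each opening before it moves on. This raises the assignment factor from about $m/\ln m$ to about $m$. The argument is the usual adaptive one, and we include it to track the parameters.

**Theorem 3.** *Let $m\ge3$ and $\alpha\ge1$. If a deterministic algorithm is $(\alpha,m-2)$-competitive on $n$ demands for uniform costs, then $n\le2(\alpha+2)m^{\alpha+2}$.*

*Proof.* Let $h=\lfloor\alpha\rfloor+1$. Take a tree with levels $0,\dots,h$, unit facility costs, and more than $m(\alpha+1)$ children per internal node. The nodes at level $j$ have height $x_j=m^{-j-1}$.

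Let $v_0$ be the root. In round $j$, we present demands at $v_j$ until a facility opens in the subtree of $v_j$. We then choose a child $v_{j+1}$ whose subtree contains no facility. Call a demand *waiting* if it does not end its round. A waiting demand in round $j$ pays at least $x_{j-1}-x_j=(m-1)x_j$.

Consider any moment at which at most $n$ demands have been served. Let $q$ be the number of completed rounds, and let $X$ be the sum of the heights of the waiting demands. The algorithm has paid at least $q+(m-1)X$. A single facility at the most recently requested node has assignment cost at most $X+1/(m-1)$. Hence

$$q+(m-1)X\le\alpha+1+(m-2)X ,$$

which gives $q+X\le\alpha+1$. The right-hand side above also bounds the algorithm's cost, and it is at most $m(\alpha+1)$. So the required child always exists.

Since $h+1>\alpha+1$, round $h$ never ends, and we can present all $n$ demands. At most $X/x_h$ of them are waiting. Thus $n\le(\alpha+1)m^{h+1}+h\le2(\alpha+2)m^{\alpha+2}$. □

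**Corollary 1.** *For $\kappa\in\{1,2\}$ and all sufficiently large $n$,*

$$\frac{\ln n}{\ln\ln n-\ln\kappa}-2\ \le\ R_\kappa(n)\ \le\ \frac{\ln n}{\ln\ln n-\ln\kappa}+\mathrm{O}(\sqrt{\ln n}).$$

*Every deterministic algorithm has competitive ratio at least $\ln n/(\ln\ln n-\ln\ln\ln n+\mathrm{o}(1))$, even if the costs are uniform and $n$ is known.*

*Proof.* Let $m=(\ln n)/\kappa$. The upper bound is Theorem 1. Now consider an $(r,r)$-competitive algorithm. If $r>\kappa(m-1)/\ln m-1$, the lower bound is immediate. Otherwise, it follows from Theorem 2.

For a deterministic algorithm, Theorem 3 with $\alpha=r$ and $m=r+2$ gives $n\le(r+4)^{r+4}$. Hence $r\ge\rho-4$, where $\rho^\rho=n$. The claim follows from $\rho=\ln n/\ln\rho$ and $\ln\rho=\ln\ln n-\ln\ln\ln n+\mathrm{o}(1)$. □

## 7 Conclusions

We determined the optimal randomized ratio of Online Facility Location up to an additive $\mathrm{O}(\sqrt{\ln n})$, for both cost models, when $n$ is known and the adversary is oblivious. Non-uniform costs double the assignment factor in the trade-off, and this loss already appears when all permitted sites have the same cost. For large $n$, randomization more than makes up for it.

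Our lower bounds are within 2 of the stated formulas. The larger error in the upper bound comes from the primal-dual step, which must be reluctant enough to add little to the cost and eager enough to separate nearby clusters. We do not know whether the error can be reduced to a constant.

Theorem 1 holds for all $n$ simultaneously, but the best value of $m$ depends on $n$. It would be interesting to determine the second-order term for algorithms that have no bound on the number of demands.
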